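# Semidefinite Relaxations of Moment Cones of Degree at Least Four: Size, Accuracy and Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a semidefinite program must be to approximate the moment cone relaxation of Arima, Kim and Kojima with accuracy $\epsilon$, uniformly in the objective function. Consider polynomial optimization problems (POPs) of a fixed degree $\tau\ge4$ over the unit box or simplex in $n\ge34$ variables. We prove that every such program has size at least $(c/(n^8\epsilon))^{(n-29)/16}$ for an absolute constant $c>0$, and we construct one of size $O(\epsilon^{-n/4})$. The optimal exponent of $1/\epsilon$ is therefore of order $n$. We then treat sparse POPs over the box whose supports contain the powers of each variable up to the fourth and the product of each interacting pair. A family of such supports admits relaxations with a bounded exponent if and only if its sparsity graphs have bounded treewidth. The main tool is an obstruction to smooth positive semidefinite factorizations that does not depend on the order of the matrices.

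**Key words.** Moment cone relaxation, polynomial optimization, doubly nonnegative cone relaxation, semidefinite extension complexity, sparsity, treewidth.

**AMS Classification.** 90C22, 90C23, 90C26, 90C60

## 1 Introduction

Conic reformulations move the difficulty of a nonconvex problem into a convex cone. Arima, Kim and Kojima [2] carried this out for polynomial optimization problems (POPs) with a *moment cone*, which needs only one coordinate for each monomial of the problem. Because that cone cannot be handled numerically, they relaxed it to doubly nonnegative cones, decomposed these along a chordal extension, and combined them with Lasserre's semidefinite programming (SDP) hierarchy [19].

Two questions decide how far this approach can go. How large must an SDP be to approximate the moment cone with a given accuracy? Which kinds of sparsity make it smaller?

We consider the POP
$$\text{minimize}\quad f(x)=\sum_{\alpha\in\mathcal G}f_\alpha x^\alpha\quad\text{subject to}\quad x\in X,\tag{1}$$
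where $\mathcal G\subset\mathbb Z^n_+$ is a finite set containing $0$ and $X\subset\mathbb R^n$ is a polytope. Its moment cone relaxation minimizes a linear function over
$$T(\mathcal G,X)=\operatorname{conv}\{(x^\alpha:\mathcal G):x\in X\}.$$
In the notation of [2], this set is a base of $\mathbb M(\mathcal H,\mathbb L)$, where $\mathcal H$ homogenizes $\mathcal G$ and $\mathbb L$ is the cone over $X$. A simplex and a dense support give the cone of completely positive tensors.

Exact SDP descriptions do not exist in general. Scheiderer [25] proved this for dense supports of degree at least four in three or more variables. Bodirsky, Kummer and Thom [5] proved it for completely positive matrices of order at least five. These theorems give no rate at which approximate descriptions must grow.

Lee, Raghavendra and Steurer [21], and recently Pelleriti and Pokutta [22], obtained strong lower bounds that grow with the dimension; see also [13] for separable quantum states. The bounds in [21, 22] come from discrete problems. A problem on $\{0,1\}^n$ has an exact formulation of size $2^n$, so it cannot reveal what happens as $\epsilon\to0$.

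On the positive side, the Schmüdgen-type hierarchy has error $O(r^{-2})$ at level $r$ on the box [20] and on the simplex [26]. This gives size $O(\epsilon^{-n/2})$. For trigonometric objectives with nondegenerate minimizers, convergence can even be exponential [3]. These results leave room for a cleverly designed relaxation of size polynomial in $\log(1/\epsilon)$. We know of no published lower bound that excludes one.

The purpose of this paper is to prove the following.

- For dense supports of degree at least four on the box or simplex, with $n\ge34$, every SDP relaxation with accuracy $\epsilon$ has size $\Omega(\epsilon^{-(n-29)/16})$.
- Size $O(\epsilon^{-n/4})$ is attainable on these sets for every fixed degree.
- For sparse supports on the box satisfying condition (5) below, the exponent of $1/\epsilon$ is at most linear in the treewidth. For large treewidth, it is at least a fixed positive power of the treewidth.

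The lower bounds cover the dense and sparse doubly nonnegative cone relaxations of [2] with any monomial bases, as well as relaxations that use no monomial basis. The relaxed feasible region may depend on $\mathcal G$, $X$ and $\epsilon$, but not on the coefficients of $f$.

Our starting point is an observation used by Scheiderer [25] and Fawzi [11]: the lowest-order term of a sum of squares of smooth functions is a sum of squares. The factors arising from an approximate relaxation need not be smooth at any useful scale. We make both factors smooth by averaging them along random affine subspaces, without changing their inner product.

The estimate for these averages is the classical Fourier argument for projections [17]. Fixing part of each side's input is a familiar device in communication complexity [23], where bilinear problems of fixed dimension have also been studied [15]. We then need an obstruction that is uniform in the order of the matrices. This is Lemma 3.5.

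Section 2 fixes notation and introduces the hard objective functions. Section 3 states the results, and Section 4 proves the lower bound. Sparse supports are treated in Section 5. Section 6 constructs the relaxation of size $O(\epsilon^{-n/4})$, and Section 7 records what remains open.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathbb S^N_+$ be the cone of real positive semidefinite matrices of order $N$, and let $A\bullet B=\operatorname{tr}AB$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. If $\pm Y\preceq Z$, then $\|Y\|_*\le\operatorname{tr}Z$. Negative powers of a positive semidefinite matrix are taken on its range.

For a polynomial $f$, let $\|f\|_1=\sum_\alpha|f_\alpha|$, and write $f\cdot\zeta=\sum_\alpha f_\alpha\zeta_\alpha$ for $\zeta\in\mathbb R^{\mathcal G}$. Put $\mathcal G_{n,\tau}=\{\alpha\in\mathbb Z^n_+:\sum_i\alpha_i\le\tau\}$ and $I=[0,1]$. The *box* is $I^n$, and the *simplex* is $\{x\ge0:\sum_ix_i\le1\}$. The Fourier transform is $\hat F(\xi)=\int F(u)e^{-2\pi i\xi^Tu}du$.

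A set $R\subset\mathbb R^{\mathcal G}$ has an SDP description of *size* $N\ge1$ if $R=\pi(\mathbb S^N_+\cap\mathcal L)$ for an affine subspace $\mathcal L$ and an affine map $\pi$. Thus the orders of several blocks add up, each linear inequality counts one, and equations are free. We call $R$ an *$\epsilon$-relaxation* of $T=T(\mathcal G,X)$ if
$$T\subset R\subset T+\epsilon[-1,1]^{\mathcal G}.$$
In that case, every $f$ supported on $\mathcal G$ satisfies
$$0\le\min_{x\in X}f(x)-\inf_{\zeta\in R}f\cdot\zeta\le\epsilon\|f\|_1.\tag{2}$$
Let $s(\mathcal G,X,\epsilon)$ be the least size of an $\epsilon$-relaxation.

### 2.2 An illustrative example

The quartic form
$$q(t)=t_1^2t_2^2+t_1^2t_3^2+t_2^2t_3^2+t_4^4-4t_1t_2t_3t_4$$
is nonnegative on $\mathbb R^4$ and is not a sum of squares [9]. We compose it with affine maps. For an integer $d\ge1$, put $Z=[-d-1,1]^4$ and consider
$$a=(z,y,y')\in Z\times I^d\times I^d,\qquad b=(w,M,M')\in Z\times I^{4\times d}\times I^{4\times d}.\tag{3}$$
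Define
$$f_b(a)=q(z+My-w-M'y').\tag{4}$$
Each $f_b$ is a globally nonnegative quartic in the $2d+4$ variables $a$. Any one of them is easy to understand. We will show that a single SDP certifying $f_b+\epsilon\ge0$ for all $b$ must be large.

## 3 Main results

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. If $n\ge34$, $\tau\ge4$, $\epsilon>0$ and $X$ is the box or the simplex, then*
$$s(\mathcal G_{n,\tau},X,\epsilon)\ge\left(\frac{c}{n^8\epsilon}\right)^{(n-29)/16}.$$

*Proof:* See Section 4.3. ∎

**Theorem 3.2** *Let $X$ be the box or the simplex. For all $n$ and $\tau$ there is a constant $C_{n,\tau}$ such that $s(\mathcal G_{n,\tau},X,\epsilon)\le C_{n,\tau}\,\epsilon^{-n/4}$ for $0<\epsilon\le1$.*

*Proof:* See Section 6. ∎

For fixed $n\ge34$ and $\tau\ge4$, Theorem 3.1 shows that a hierarchy of size $O(r^n)$ at level $r$ has worst-case error $\Omega(r^{-16n/(n-29)})$. In this range, the hierarchies in [20, 26] are optimal among all SDP relaxations up to a bounded power of their size. Since $c$ is absolute, we also obtain size $n^{\Omega(n)}$ at accuracy $\epsilon=n^{-9}$.

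The *sparsity graph* $G$ of $\mathcal G$ joins two indices $i\ne j$ when $x_i$ and $x_j$ occur in a common monomial [27]. Its treewidth $\operatorname{tw}(G)$ is one less than the smallest clique number of a chordal extension. We use the condition
$$\mathcal G\text{ contains the exponents of }1,x_i,x_i^2,x_i^3,x_i^4\text{ for all }i,\text{ and of }x_ix_j\text{ for all edges }ij\text{ of }G.\tag{5}$$

**Theorem 3.3** *There are absolute constants $\gamma>0$ and $w_0$ such that the following hold as $\epsilon\to0$. The implied constants depend on $\mathcal G$.*

*(a) Every $\mathcal G$ satisfies $s(\mathcal G,I^n,\epsilon)=O(\epsilon^{-(\operatorname{tw}(G)+1)/2})$.*

*(b) If (5) holds and $\operatorname{tw}(G)\ge w_0$, then $s(\mathcal G,I^n,\epsilon)=\Omega(\epsilon^{-\operatorname{tw}(G)^\gamma})$.*

*(c) If $G$ is chordal, $\operatorname{tw}(G)\ge33$, and $\mathcal G$ contains all monomials of degree at most four on each clique, then $s(\mathcal G,I^n,\epsilon)=\Omega(\epsilon^{-(\operatorname{tw}(G)-28)/16})$.*

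*Proof:* See Section 5. ∎

Part (a) is a standard construction in the manner of Bienstock and Muñoz [4]. Together with (b), it gives the following characterization.

**Corollary 3.4** *Consider a family of supports satisfying (5). There is one exponent $\lambda$ such that $s(\mathcal G,I^n,\epsilon)=O(\epsilon^{-\lambda})$ for every member, with a constant depending on the member, if and only if the sparsity graphs have bounded treewidth.*

For example, the smallest supports satisfying (5) on square grids have only $O(n)$ monomials, yet their exponents are unbounded.

The lower bounds rest on two lemmas. Let $U=(-1,1)^4$.

**Lemma 3.5** *For every $K\ge1$ there is an $\epsilon_0(K)\in(0,1]$ with the following property. Let $N$ be arbitrary, and let $A,B:U\to\mathbb S^N_+$ be $C^5$ maps with*
$$\|\partial^\alpha A(u)\|\le K,\qquad\|\partial^\alpha B(v)\|_*\le K\qquad(|\alpha|\le5,\ u,v\in U).$$
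*If $A(u)\bullet B(v)=q(u-v)+\epsilon$ on $U\times U$, then $\epsilon>\epsilon_0(K)$.*

*Proof:* See Section 4.1. ∎

**Lemma 3.6** *There is an absolute constant $c_1>0$ with the following property. Let $d\ge15$ and $\epsilon>0$. Let $A$ and $B$ be semialgebraic maps from the two sets in (3) to $\mathbb S^N_+$ such that $A(a)\bullet B(b)=f_b(a)+\epsilon$ for all $a$ and $b$. Then $N\ge(c_1/\epsilon)^{(d-12)/8}$.*

*Proof:* See Section 4.2. ∎

## 4 Proof

### 4.1 Proof of Lemma 3.5

Suppose that there are pairs $A_j,B_j$, of arbitrary orders, that satisfy the hypotheses with $\epsilon_j\to0$. Fix $\eta\in(0,1]$. The square root of $A_j$ need not be smooth, so we use
$$H_j(u)=(A_j(u)+\eta)^{-1/2}A_j(u),$$
where a scalar stands for that multiple of the identity. Then
$$0\preceq A_j-H_j^2=\eta A_j(A_j+\eta)^{-1}\preceq\eta.\tag{6}$$
We have
$$(A_j+\eta)^{-1/2}=\frac1\pi\int_0^\infty(A_j+\eta+\sigma)^{-1}\sigma^{-1/2}\,d\sigma.$$
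A derivative of order at most five of the resolvent is a sum of products of resolvents and derivatives of $A_j$. Its operator norm is at most $C(K,\eta)/(\eta+\sigma)$. Hence the derivatives of $H_j$ up to order five are bounded in operator norm, uniformly in $j$.

It follows that the scalar functions $\phi_j(u,v)=H_j(u)^2\bullet B_j(v)$ are bounded in $C^5(U\times U)$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^4$ to a function $\phi$. By (6),
$$0\le\phi(u,v)\le q(u-v).$$
The Taylor polynomial of degree four of $\phi$ at the origin is therefore a quartic form $p$ with $0\le p(u,v)\le q(u-v)$ on $\mathbb R^4\times\mathbb R^4$. For fixed $t$, the polynomial $v\mapsto p(t+v,v)$ is bounded, hence constant. Thus $p(u,v)=p_\eta(u-v)$ for a quartic form $p_\eta$. We examine this form once through each variable.

First set $u=0$. By (6), every fourth derivative of
$$v\mapsto q(-v)+\epsilon_j-\phi_j(0,v)=(A_j(0)-H_j(0)^2)\bullet B_j(v)$$
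has absolute value at most $K\eta$. The same bound therefore holds for every coefficient of $q-p_\eta$.

Next set $v=0$. We have $\phi_j(u,0)=\|g_j(u)\|_F^2$, where $g_j(u)=H_j(u)B_j(0)^{1/2}$. Since $\|B_j(0)^{1/2}\|_F^2\le K$, the derivatives of $g_j$ up to order three are bounded in Frobenius norm, uniformly in $j$.

Consider the 15 Taylor coefficients of $g_j$ of order at most two at the origin. Along a further subsequence, their Gram matrices converge to the Gram matrix of some vectors $g_\alpha\in\mathbb R^{15}$. With $g(u)=\sum_{|\alpha|\le2}g_\alpha u^\alpha$, we obtain
$$\sqrt{\phi(u,0)}=|g(u)|+O(|u|^3).$$
Since $\phi(u,0)=O(|u|^4)$, the constant and linear parts of $g$ vanish. Hence $p_\eta(u)=|g(u)|^2$ is a sum of squares.

As $\eta\to0$, the forms $p_\eta$ converge to $q$. The cone of sums of squares of quadratic forms is closed, so $q$ is a sum of squares. This is a contradiction. ∎

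### 4.2 Proof of Lemma 3.6

We will take $c_1\le1$, so we may assume $\epsilon\le1$. All the inner products are then at most $S=8(2d+2)^4+1$. In this proof, $C$ denotes absolute constants.

**Step 1: normalization.** Compress all matrices to the span of the ranges of the $B(b)$, and then to the span of the ranges of the resulting $A(a)$. This preserves the inner products. Now some finite sum of the $A(a)$ and some finite sum of the $B(b)$ are positive definite. Since the inner products are bounded, so are both families.

We use the maximum determinant argument of [18]; a related rescaling appears in [6]. For fixed $y'$, consider the closed convex hull of the matrices $A(z,y,y')$. Let $P=P(y')$ be its unique element of largest determinant on the span of their ranges. The first-order optimality condition gives $\operatorname{tr}(P^{-1}A(z,y,y'))\le N$, so
$$\|P^{-1/2}A(z,y,y')P^{-1/2}\|_F\le N.\tag{7}$$
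For fixed $M$, define $Q=Q(M)$ in the same way from the matrices $B(w,M,M')$. The maps $P$ and $Q$ are semialgebraic, hence measurable. By convexity,
$$P\bullet B(b)\le S,\qquad A(a)\bullet Q\le S,\qquad P\bullet Q\le S.\tag{8}$$

**Step 2: averaging.** Extend $A$ and $B$ by zero when their first argument lies outside $Z$. All expectations below are uniform on unit cubes. For fixed $(M,y')$, put
$$\tilde A(u)=\mathbb E_y\,A(u-My,y,y'),\qquad\tilde B(v)=\mathbb E_{M'}\,B(v-M'y',M,M').$$
These matrices are positive semidefinite. Throughout both averages, the argument of $q$ in (4) equals $u-v$. If $u,v\in U$, both first arguments stay in $Z$. Consequently,
$$\tilde A(u)\bullet\tilde B(v)\le q(u-v)+\epsilon\quad\text{on }\mathbb R^4\times\mathbb R^4,\quad\text{with equality on }U\times U.\tag{9}$$

Let $F(z,y)=P^{-1/2}A(z,y,y')P^{-1/2}$ and $F_1=P^{-1/2}\tilde AP^{-1/2}$. Then
$$\hat F_1(\xi)=\int_{I^d}\hat F(\xi,y)\,e^{-2\pi i\xi^TMy}\,dy.$$
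Given $\xi\ne0$, choose $k$ with $|\xi_k|=|\xi|_\infty$. Fix all rows of $M$ except the $k$-th, and integrate that row over $\mathbb R^d$ instead of $I^d$. Since $F$ does not depend on $M$, Plancherel's theorem gives
$$\mathbb E_M\|\hat F_1(\xi)\|_F^2\le|\xi|_\infty^{-d}\,\mathbb E_y\|\hat F(\xi,y)\|_F^2.$$
A second application of Plancherel's theorem, together with (7), shows that for every $y'$,
$$\mathbb E_M\int|\xi|_\infty^d\|\hat F_1(\xi)\|_F^2\,d\xi\le(d+2)^4N^2.\tag{10}$$

Similarly, let $F'(w,M')=Q^{-1/2}B(w,M,M')Q^{-1/2}$ and $F_2=Q^{-1/2}\tilde BQ^{-1/2}$. Then
$$\hat F_2(\xi)=\mathbb E_{M'}\,\hat F'(\xi,M')\,e^{-2\pi i\xi^TM'y'}.$$
By Jensen's inequality, we may move the average over all rows of $M'$ except the $k$-th outside the squared norm. The phases of those rows then disappear. Since $F'$ does not depend on $y'$, we can integrate over $y'\in\mathbb R^d$ and apply Plancherel's theorem as before. This proves (10) for every $M$, with $F_2$ and $\mathbb E_{y'}$ in place of $F_1$ and $\mathbb E_M$.

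Put $\Gamma=\sqrt3\,(d+2)^2N$. By Markov's inequality, there is a pair $(M,y')$ such that
$$\int|\xi|_\infty^d\|\hat F_i(\xi)\|_F^2\,d\xi\le\Gamma^2\qquad(i=1,2).$$
Fix this pair. Since $d\ge15$, the Cauchy–Schwarz inequality gives, for $\Lambda\ge1$,
$$\int_{|\xi|_\infty\ge\Lambda}(|\xi|_\infty/\Lambda)^5\,\|\hat F_i(\xi)\|_F\,d\xi\le C\Gamma\Lambda^{2-d/2}.\tag{11}$$
In particular, $\tilde A$ and $\tilde B$ agree almost everywhere with $C^5$ maps, and we replace them by these maps. By continuity, they remain positive semidefinite and satisfy (9). By (8), they also satisfy $P\bullet\tilde B\le S$ and $\tilde A\bullet Q\le S$.

**Step 3: rescaling.** Suppose that a number $\Lambda$ satisfies
$$1\le\Lambda\le\epsilon^{-1/4}\quad\text{and}\quad S\Gamma\le\Lambda^{d/2-6}.\tag{12}$$
Put $\theta=1/(S\Lambda^2)$, and define
$$A_\Lambda(u)=\Lambda^2\tilde A(u/\Lambda),\qquad\bar A=\int_{\mathbb R^4}\frac{A_\Lambda(u)}{(1+|u|)^9}\,du+\theta P.$$
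Define $B_\Lambda$ and $\bar B$ in the same way from $\tilde B$ and $Q$.

Fix once and for all a real Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-1,1]^4$. Let $u\in U$ and $|\alpha|\le5$. Since $|\partial^\alpha\kappa(u-u')|\le C(1+|u'|)^{-9}$ and $A_\Lambda\succeq0$,
$$\pm\partial^\alpha(A_\Lambda*\kappa)(u)\preceq C\bar A.$$
The difference $A_\Lambda-A_\Lambda*\kappa$ involves only the frequencies $|\xi|_\infty\ge\Lambda$ of $\tilde A$. By (11) and (12),
$$\pm\partial^\alpha(A_\Lambda-A_\Lambda*\kappa)(u)\preceq C\Gamma\Lambda^{4-d/2}P\preceq C\theta P.$$
The same estimates apply to $B_\Lambda$. Therefore
$$\pm\partial^\alpha A_\Lambda\preceq C\bar A,\qquad\pm\partial^\alpha B_\Lambda\preceq C\bar B\qquad\text{on }U\quad(|\alpha|\le5).\tag{13}$$

By (9) and homogeneity, $A_\Lambda(u)\bullet B_\Lambda(v)\le q(u-v)+\Lambda^4\epsilon$, with equality on $U\times U$. Together with (8), this gives
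$$\bar A\bullet\bar B\le\iint\frac{q(u-v)+1}{(1+|u|)^9(1+|v|)^9}\,du\,dv+C\theta\Lambda^2S+\theta^2S\le C.\tag{14}$$
By (13) and (14), the maps
$$\bar A^{-1/2}A_\Lambda\bar A^{-1/2}\quad\text{and}\quad\bar A^{1/2}B_\Lambda\bar A^{1/2}$$
satisfy the derivative bounds of Lemma 3.5 with an absolute constant $K$. Their inner product on $U\times U$ is $q(u-v)+\Lambda^4\epsilon$. Thus (12) implies $\Lambda^4\epsilon>\epsilon_0$, where $\epsilon_0=\epsilon_0(K)$.

If $\epsilon\le\epsilon_0$, take $\Lambda=(\epsilon_0/\epsilon)^{1/4}$. The second inequality in (12) must then fail, so
$$N\ge C^{-1}d^{-6}(\epsilon_0/\epsilon)^{(d-12)/8}.$$
The quantity $(Cd^6)^{8/(d-12)}$ is bounded for $d\ge15$. This proves the assertion with a suitable $c_1\le\epsilon_0$. For $\epsilon>\epsilon_0$, the assertion is trivial. ∎

### 4.3 Proof of Theorem 3.1

Let $d=\lfloor(n-4)/2\rfloor\ge15$. Both choices of $X$ contain $[0,1/n]^n$. Rescale each coordinate of $a$ affinely to $[0,1/n]$, and set the remaining coordinate, if there is one, to zero. Call the resulting point $x(a)\in X$. In these coordinates, each argument of $q$ in (4) is an affine polynomial with $\|\cdot\|_1=O(n^2)$. Hence $f_b$ becomes a nonnegative quartic in $x$ with $\|f_b\|_1\le Cn^8$, where $C$ is absolute.

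Let $R=\pi(\mathbb S^N_+\cap\mathcal L)$ be an $\epsilon$-relaxation. We apply the factorization argument of [14]. After passing to a face of $\mathbb S^N_+$, we may assume that $\mathcal L$ contains a positive definite matrix. By (2), the affine function $Y\mapsto f_b\cdot\pi(Y)+Cn^8\epsilon$ is nonnegative on $\mathbb S^N_+\cap\mathcal L$. By SDP duality, it equals $Y\bullet B_b+\beta_b$ on $\mathcal L$ for some $B_b\succeq0$ and $\beta_b\ge0$.

Choose $Y_a\in\mathbb S^N_+\cap\mathcal L$ with $\pi(Y_a)=(x(a)^\alpha:\mathcal G_{n,\tau})$. By semialgebraic choice, $Y_a$, $B_b$ and $\beta_b$ can be taken semialgebraic in $a$ and $b$. The matrices $\operatorname{diag}(Y_a,1)$ and $\operatorname{diag}(B_b,\beta_b)$ satisfy the hypotheses of Lemma 3.6 with error $Cn^8\epsilon$. Thus
$$N+1\ge\left(\frac{c_1}{Cn^8\epsilon}\right)^{(d-12)/8}.$$
Since $N\ge1$ and $(d-12)/8\ge(n-29)/16$, the theorem follows after decreasing the constant. ∎

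## 5 Sparse model

In this section, constants may depend on $\mathcal G$, and $\epsilon$ is small.

### 5.1 Proof of (a) and (c) in Theorem 3.3

Let $T_k$ be the convex hull of the moment vectors of the grid $\{0,1/k,\dots,1\}^n$. Round the coordinates of $x\in I^n$ to neighboring grid values, independently and without bias. By Taylor's theorem, the expectation of each monomial changes by at most $Ck^{-2}$. Hence $T_k+Ck^{-2}[-1,1]^{\mathcal G}$ is a $Ck^{-2}$-relaxation.

Take a tree decomposition of $G$ of width $\operatorname{tw}(G)$. The variables of each monomial form a clique, so they lie in one bag. Probability distributions on the grids of the bags come from a joint distribution whenever their marginals agree on adjacent bags. Thus $T_k$ has a linear description of size $O(k^{\operatorname{tw}(G)+1})$. Taking $k$ of order $\epsilon^{-1/2}$ proves (a).

A chordal graph has a clique with $\operatorname{tw}(G)+1$ vertices. Projecting onto the monomials of degree at most four on this clique and applying Theorem 3.1 proves (c). ∎

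### 5.2 Proof of (b) in Theorem 3.3

We first show that a suitable equation can be imposed at the cost of a square root in the accuracy.

**Lemma 5.1** *Let $X$ be a polytope. Let $h$ be supported on $\mathcal G$ and agree on $X$ with a sum of squares of affine functions. Suppose that $X'=\{x\in X:h(x)=0\}$ is nonempty. Then $s(\mathcal G,X',C\sqrt\epsilon)\le s(\mathcal G,X,\epsilon)$ for $0<\epsilon\le1$, with $C$ independent of $\epsilon$.*

*Proof:* Intersect an $\epsilon$-relaxation with the hyperplane $h\cdot\zeta=0$. The result has the same size and contains $T(\mathcal G,X')$. Each of its points is within $\epsilon$ of the moment vector of a finitely supported probability measure $\mu$ on $X$, and $\int h\,d\mu\le\|h\|_1\epsilon$.

Hoffman's error bound for linear systems [16] gives $\operatorname{dist}(x,X')\le C'\sqrt{h(x)}$ on $X$. Move each atom of $\mu$ to its nearest point in $X'$. The moments change by $O(\int\sqrt h\,d\mu)=O(\sqrt\epsilon)$. ∎

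We now encode a dense problem in a planar graph. Planar gadgets and grid minors were used for discrete problems in [1, 10].

Let $k\ge34$ and $D=\binom{k+3}4$. Choose linear forms $\ell_1,\dots,\ell_D$ in $y\in\mathbb R^k$ that have no zero coefficient and whose fourth powers span the quartic forms. A generic choice has these properties. Differentiating shows that the powers $\ell_r^e$ with $0\le e\le4$ span all polynomials of degree at most four.

Build an array of linear forms with $k$ columns and first row $y_1,\dots,y_k$. Each later row copies the preceding row, except that a multiple of one entry $j$ is added to entry $j+1$. If $\ell_r=\sum_ja_jy_j$, use the multipliers $a_j/a_{j+1}$ for $j=1,\dots,k-1$ in turn. This puts $\ell_r/a_k$ in the last column. Another $k-1$ steps restore the first row. Do this for every $r$.

Rescale each entry outside the first row by an invertible affine map, so that it takes values in $I$ for $y\in I^k$. Introduce one variable for each entry. The construction gives a system of affine equations whose solutions in the unit box are parametrized by $y\in I^k$.

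Join two variables when they occur in a common equation, and call the resulting graph $\Pi_k$. It is a subgraph of a grid with one diagonal in each cell, so it is planar. It has $O(k^6)$ vertices. Let $g$ be the sum of the squared residuals of the equations.

Suppose that $\Pi_k$ is a minor of $G$. Each vertex of $\Pi_k$ is then represented by a connected *branch set* in $G$. These sets are disjoint, and those of adjacent vertices are joined by an edge. Define two polynomials.

- Let $h_1$ be the sum of $(x_i-x_j)^2$ over the edges inside branch sets and of $x_i^2$ over the vertices outside all branch sets.
- Obtain $h_2$ from $g$ by placing each mixed monomial on an edge between the two relevant branch sets, and each univariate monomial on a vertex of its branch set.

By (5), both are supported on $\mathcal G$. On the polytope $X_1=\{x\in I^n:h_1(x)=0\}$, the variables of each branch set coincide, so $h_2$ agrees there with $g$. This is an instance of the hierarchy of copositivity used in [2]. We may therefore apply Lemma 5.1 first to $h_1$ and then to $h_2$.

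The set $X_2=\{x\in X_1:h_2(x)=0\}$ is parametrized by $y\in I^k$. On it, every monomial of degree at most four in $y$ is a linear combination of the powers $x_i^e$ with $0\le e\le4$. Hence a linear map sends $T(\mathcal G,X_2)$ onto $T(\mathcal G_{k,4},I^k)$. By Theorem 3.1,
$$s(\mathcal G,I^n,\epsilon)\ge s(\mathcal G_{k,4},I^k,C\epsilon^{1/4})=\Omega(\epsilon^{-(k-29)/64}).\tag{15}$$

It remains to find the minor. Every planar graph on $p$ vertices is a minor of a square grid of side $O(p)$ [24]. Every graph $G$ has a square grid minor of side $\Omega(\operatorname{tw}(G)^\delta)$ for an absolute $\delta>0$ [8]. The constants in both theorems are absolute. For large treewidth, (15) therefore holds with $k=\Omega(\operatorname{tw}(G)^{\delta/6})$. This proves (b) with $\gamma=\delta/7$ and a sufficiently large $w_0$. ∎

## 6 A relaxation of size $O(\epsilon^{-n/4})$

### 6.1 Matching moments up to order three

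A positive semidefinite moment matrix of degree four need not come from a measure. Its moments up to order three do, and the fourth moment of that measure can be controlled. The role of the fourth order here parallels the Fefferman–Phong decomposition of nonnegative functions [12]. See [7] for related work on sums of squares and regularized polynomials.

**Lemma 6.1** *Let $\delta>0$, and let $L$ be a linear functional on the polynomials of degree at most four in $y\in\mathbb R^n$. Suppose that $L$ is nonnegative on squares, $L(1)=1$ and $L(|y|^4)\le\delta^4$. Then there is a random vector $Y$ such that $\mathbb E\,p(Y)=L(p)$ whenever $\deg p\le3$, and $\mathbb E|Y|^4\le C_n\delta^4$.*

*Proof:* The mean $\bar y=L(y)$ satisfies $|\bar y|^2\le L(|y|^2)\le\delta^2$. The triangle inequality for the seminorm $L(p^2)^{1/2}$ gives $L(|y-\bar y|^4)\le16\delta^4$. After a translation, scaling and rotation, we may therefore assume
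$$L(y)=0,\qquad L(|y|^4)\le1,\qquad L(yy^T)=\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),$$
where $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$. Write
$$L((\xi^Ty)^3)=6\sum_{i\le j\le k}\kappa_{ijk}\,\xi_i\xi_j\xi_k.$$
By the Cauchy–Schwarz inequality, $|\kappa_{ijk}|\le|L(y_iy_jy_k)|\le\sigma_k$.

Let $\nu=3n^3$. For each triple $i\le j\le k$ with $\sigma_k>0$, put
$$\rho=\sigma_j^4/\nu^3,\qquad a=\nu/\sigma_j,\qquad b=\nu\kappa_{ijk}/\sigma_j^2.$$
Let $W$ be zero with probability $1-\rho$. Otherwise, let
$$W=s_1a\,e_i+s_2a\,e_j+s_1s_2b\,e_k,$$
where $s_1,s_2$ are independent uniform signs and the $e_i$ are the coordinate vectors. Even when indices coincide, we have $\mathbb EW=0$ and
$$\mathbb E(\xi^TW)^3=6\kappa_{ijk}\xi_i\xi_j\xi_k,\qquad\mathbb EWW^T=\frac{\sigma_j^2}\nu(e_ie_i^T+e_je_j^T)+\frac{\kappa_{ijk}^2}\nu e_ke_k^T\preceq\frac3\nu\Sigma.$$
Since $|b|\le a$, we also have $\mathbb E|W|^4\le81\rho a^4=81\nu$.

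Add independent copies of these vectors, one for each triple. The covariance of the sum is at most $\Sigma$. Add an independent centered Gaussian vector with the missing covariance, and call the result $Y$. Second and third moments add for independent centered vectors, so $Y$ has the required moments. Its fourth moment is bounded in terms of $n$. ∎

### 6.2 Proof of Theorem 3.2

Put $\Phi_i(\vartheta)=\sin^2\vartheta_i$ for the box, and $\Phi_i(\vartheta)=\sin^2\vartheta_i\prod_{j<i}\cos^2\vartheta_j$ for the simplex. Then $\Phi$ maps both $\mathbb R^n$ and $[0,\pi/2]^n$ onto $X$.

Let $\mathcal G=\mathcal G_{n,\tau}$ and $m(\vartheta)=(\Phi(\vartheta)^\alpha:\mathcal G)$. The fourth derivatives of $m$ are bounded on $\mathbb R^n$. Hence its cubic Taylor polynomial $m_\vartheta$ at any point $\vartheta$ satisfies
$$|m(\vartheta+y)-m_\vartheta(y)|_\infty\le C|y|^4\qquad\text{for all }y\in\mathbb R^n.\tag{16}$$

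For $0<\delta\le1$, choose a $\delta$-net $\mathcal N$ of $[0,\pi/2]^n$ with $O(\delta^{-n})$ points. For each $\vartheta\in\mathcal N$, introduce a functional $L_\vartheta$ on the polynomials of degree at most four. Require that its moment matrix, of order $\binom{n+2}2$, be positive semidefinite, and that
$$L_\vartheta(|y|^4)\le\delta^4L_\vartheta(1),\qquad\sum_{\vartheta\in\mathcal N}L_\vartheta(1)=1.$$
Let $R$ consist of all points within $\ell_\infty$-distance $C\delta^4$ of some sum $\sum_\vartheta L_\vartheta(m_\vartheta)$. This is an SDP description of size $O(\delta^{-n})$. Point evaluations and (16) show that $R$ contains $T(\mathcal G,X)$.

Conversely, take any feasible functionals. If $L_\vartheta(1)=0$, the constraints force the diagonal of its moment matrix to vanish, so $L_\vartheta=0$. Otherwise, apply Lemma 6.1 to $L_\vartheta/L_\vartheta(1)$ to obtain a random vector $Y_\vartheta$. By (16), the sum $\sum_\vartheta L_\vartheta(m_\vartheta)$ is within $CC_n\delta^4$ of
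$$\sum_\vartheta L_\vartheta(1)\,\mathbb E\,m(\vartheta+Y_\vartheta)\in T(\mathcal G,X).$$
Thus $R$ is an $O(\delta^4)$-relaxation. Taking $\delta$ of order $\epsilon^{1/4}$ completes the proof. ∎

## 7 Concluding remarks

For dense POPs of degree at least four over the box or simplex in $n\ge34$ variables, the best exponent of $1/\epsilon$ lies between $(n-29)/16$ and $n/4$. No choice of bases, blocks or auxiliary variables removes its linear growth in $n$. For sparse POPs over the box satisfying (5), the exponent stays bounded exactly when chordal extensions with bounded cliques exist. Having few monomials is not enough.

We have not determined the constant between $1/16$ and $1/4$, nor the best power of the treewidth in Theorem 3.3(b). The proof uses a nonnegative quartic that is not a sum of squares, and it gives no lower bound for degrees two and three. Finally, the lower bounds concern relaxations that serve all objective functions at once. They do not restrict methods, such as branch and bound, that adapt the relaxation to the objective.

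## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif, Extension complexity of the correlation polytope. *Oper. Res. Lett.*, **47** (2019).

[2] N. Arima, S. Kim and M. Kojima, Extension of completely positive cone relaxation to polynomial optimization. Research Report B-471, Tokyo Institute of Technology (2013).

[3] F. Bach and A. Rudi, Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.*, **33** (2023).

[4] D. Bienstock and G. Muñoz, LP formulations for polynomial optimization problems. *SIAM J. Optim.*, **28** (2018).

[5] M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[6] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, **153** (2015).

[7] C. Cartis and W. Zhu, When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697.

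[8] C. Chekuri and J. Chuzhoy, Polynomial bounds for the grid-minor theorem. *J. ACM*, **63** (2016).

[9] M. D. Choi and T. Y. Lam, Extremal positive semidefinite forms. *Math. Ann.*, **231** (1977).

[10] Y. Faenza, G. Muñoz and S. Pokutta, New limits of treewidth-based tractability in optimization. *Math. Program.*, **191** (2022).

[11] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575.

[12] C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, **75** (1978).

[13] S. Gharibian, C. Hecht and D. Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

[14] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, **38** (2013).

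[15] H. Hatami, K. Hosseini and S. Lovett, Sign-rank vs. discrepancy. *Theory Comput.*, **18** (2022).

[16] A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49** (1952).

[17] R. Kaufman, On Hausdorff dimension of projections. *Mathematika*, **15** (1968).

[18] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems. *Canad. J. Math.*, **12** (1960).

[19] J. B. Lasserre, Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, **11** (2001).

[20] M. Laurent and L. Slot, An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optim. Lett.*, **17** (2023).

[21] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC* (2015).

[22] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

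[23] A. A. Razborov, On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, **106** (1992).

[24] N. Robertson, P. Seymour and R. Thomas, Quickly excluding a planar graph. *J. Combin. Theory Ser. B*, **62** (1994).

[25] C. Scheiderer, Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, **2** (2018).

[26] L. Slot, Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.*, **32** (2022).

[27] H. Waki, S. Kim, M. Kojima and M. Muramatsu, Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. *SIAM J. Optim.*, **17** (2006).
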